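\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\BOL}{\mathrm{BOL}}
\newcommand{\GRA}{\mathrm{GRA}}

\title{Block-ordered logic and first-order sentences\\ of bounded circuit treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that the groundings of a relational first-order sentence have bounded circuit treewidth if and only if the sentence is equivalent, over all sufficiently large finite structures, to a sentence of block-ordered logic. This is a variant of Herzig's ordered logic with counting quantifiers over blocks of distinct variables. For every other sentence the treewidth is $\Omega(\log n)$ for infinitely many domain sizes $n$. For arbitrary isomorphism-invariant queries we show that bounded circuit treewidth implies bounded OBDD width, which proves a conjecture of Jha and Suciu.
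\end{abstract}

\section{Introduction}

In the ordered logic of Herzig \cite{Herzig}, the arguments of an atom must be the variables $v_1,\dots,v_j$, listed in the order in which they were quantified. A typical sentence is
\[\exists v_1\forall v_2\,(R(v_1,v_2)\lor\exists v_3\, S(v_1,v_2,v_3)).\]
Although the logic bounds neither the number of variables nor the alternation of quantifiers, its satisfiability problem is in \textsc{Pspace}.

Jaakkola \cite{Jaakkola} used the algebraic framework of \cite{JK} to test how far this syntax can be relaxed. A restricted form of equality turned out to cost nothing. Other small changes, such as swapping the last two arguments of a relation, make satisfiability \textsc{NexpTime}-hard or undecidable. Such results treat one operator at a time. They leave open whether ordered logic is singled out by some property that does not mention its syntax. Jaakkola also asked for applications of ordered logics.

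In this article we identify such a property, and it comes from an application. Over a domain of size $n$, a sentence is a Boolean function of the ground atoms, called its grounding. A standard way to count the models of a sentence, or to evaluate it on a probabilistic database, is to represent the grounding by a circuit of small treewidth or by a narrow ordered binary decision diagram (OBDD). An ordered sentence can be evaluated with constant memory by reading the ground atoms in lexicographic order, so its groundings have OBDDs of constant width. The same is true of a slightly larger logic, which we call block-ordered logic. It has counting quantifiers that bind blocks of distinct variables, and each relation symbol may have its own convention for the order in which its arguments are bound.

Our main result is the converse. \emph{Every} relational first-order sentence whose groundings have bounded circuit treewidth is equivalent to a block-ordered sentence over all sufficiently large finite structures. Treewidth $o(\log n)$ already suffices, and this is best possible. Thus no first-order operator can be added to ordered logic, beyond what block-ordered logic expresses on large finite structures, without losing bounded treewidth. We also treat isomorphism-invariant queries that are not assumed to be definable in any logic. For them, bounded circuit treewidth implies bounded OBDD width. Both are equivalent to definability, on each large domain, by one of finitely many block-ordered sentences with modular counting and access to the order and parity of the elements.

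The closest earlier results concern unions of conjunctive queries. Jha and Suciu \cite{JS13} proved that such a query has OBDDs of constant width if it is inversion-free, a syntactic condition much like being ordered, and needs exponential OBDDs otherwise. The lower bound was extended to tree-structured circuits in \cite{BL,BS}. Once inequalities are allowed, inversion-freeness characterizes polynomial size and no longer constant width \cite{JS12}. Jha and Suciu conjectured that bounded treewidth and bounded OBDD width nevertheless coincide for these queries (see \cite[Section 1]{BS}), although they differ for general Boolean functions. This conjecture is a special case of our second result. With negation, compilation has been studied for particular fragments, such as relational algebra without repeated symbols \cite{FO} and two-variable logic \cite{Meng}. We know of no earlier characterization for all of first-order logic.

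The difficulty is that we know nothing about the syntax of the query, and its circuits need not respect the symmetries of the domain. In the theorem of Anderson and Dawar \cite{AD}, which also turns circuits into formulas, symmetry of the circuits is a hypothesis. We have to derive it. Sections 2 and 3 give the definitions and state the results, and Section 4 collects tools from linear algebra. Section 5 turns an arbitrary narrow decomposition into a symmetric one. Section 6 deals with arbitrary queries, and Sections 7 and 8 with first-order sentences.

\section{Groundings and their width}

Throughout, $\tau$ is a finite relational vocabulary of maximum arity $k\geq1$. Nullary symbols are allowed, and first-order logic includes equality. A \textbf{fact} is an expression $e=R(a_1,\dots,a_j)$ with $R\in\tau$, and its \textbf{support} is $\supp(e)=\{a_1,\dots,a_j\}$. We write $V_n$, or just $V$, for the set of facts over $[n]=\{1,\dots,n\}$. A structure with domain $[n]$ is an assignment $V_n\to\{0,1\}$.

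A \textbf{query} is a class of finite $\tau$-structures closed under isomorphism. Its \textbf{groundings} are its characteristic functions $f_n:\{0,1\}^{V_n}\to\{0,1\}$. The group $\Sym([n])$ acts on $V_n$ and preserves $f_n$, and we call any function with this property \textbf{invariant}. For $B\subseteq[n]$, we write $G_B$ for the group of permutations of $[n]$ that fix $B$ pointwise.

Let $f:\{0,1\}^V\to\{0,1\}$ and $X\subseteq V$. The matrix $M_X$ has a row for each assignment $u$ on $X$, a column for each assignment $v$ on $V\setminus X$, and entries $f(u,v)$. Its rank over $\mathbb R$ is the \textbf{rank} $\rk(X)$ of $X$. Two assignments on $X$ are \textbf{interchangeable} if their rows are equal. A row is determined by its entries in a basis of columns, so there are at most $2^{\rk(X)}$ distinct rows.

The \textbf{OBDD width} of $f$ is the least $W$ such that, for some ordering of $V$, the matrix $M_X$ has at most $W$ distinct rows for every initial segment $X$. This is the least width of a complete OBDD for $f$, that is, one in which every path reads every variable. The \textbf{circuit treewidth} of $f$ is the least treewidth of a circuit over $\land,\lor,\neg$ that computes $f$ and has one input gate per variable. Circuit pathwidth is defined likewise. We will work with the following more liberal measure.

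\begin{definition}
A \textbf{decomposition} of $V$ is a tree of maximum degree three whose leaves are the elements of $V$. A \textbf{cut} is the set of leaves on one side of an edge. The \textbf{width} $\wid(f)$ is the least $w$ for which there is a decomposition whose cuts all have rank at most $w$.
\end{definition}

The next lemma is standard; see \cite{JS12,BS,ACMS} for results of this kind.

\begin{lemma}\label{measures}
If $f$ has OBDD width at most $W$, where $W\geq2$, then it has circuit pathwidth $O(\log W)$. If $f$ has circuit treewidth $t$, then $\wid(f)\leq4^{t+1}$.
\end{lemma}
\begin{proof}
For the first claim, encode the current node of the OBDD in binary and compute each bit of the next node by a DNF, one term at a time. For the second, take a tree decomposition of maximum degree three in which each input gate has a leaf of its own. It induces a decomposition of $V$. At each edge, at most $t+1$ gates separate the other gates into a left and a right side. Classify the accepted assignments by two bits for each separating gate: its value, and the conjunction (for a $\land$-gate) or disjunction (otherwise) of its inputs from the left. Each class is a rectangle in the matrix of the cut, so this matrix is a sum of at most $4^{t+1}$ matrices of rank one.
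\end{proof}

\section{Block-ordered logic and the main results}

We first describe the conventions by which the arguments of a relation may be bound.

\begin{definition}
A \textbf{flag} is a possibly empty sequence $\nu=(D_1,\dots,D_j)$ of disjoint nonempty sets, called blocks, whose union $\supp(\nu)$ has at most $k$ elements. Its \textbf{shape} is $(|D_1|,\dots,|D_j|)$. A \textbf{schedule} $\sigma$ assigns to every fact $e$ a flag $\sigma(e)$ with the same support, and commutes with injective renamings of elements.
\end{definition}

A schedule thus chooses, for each relation symbol and each pattern of equalities among its arguments, an ordered partition of the distinct arguments. There are finitely many schedules. We regard atoms as facts over the set of variables.

\begin{definition}
Let $\sigma$ be a schedule. A shape $\mathbf d$ with sum $\ell$ cuts $v_1,\dots,v_\ell$ into consecutive blocks, which form a flag $\lambda_{\mathbf d}$. The sets $\BOL^{\mathbf d}(\sigma)$ are defined as follows.
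\begin{enumerate}
\item $\BOL^{\mathbf d}(\sigma)$ contains $\top$ and every atom $R(\bar z)$ with $\sigma(R(\bar z))=\lambda_{\mathbf d}$.
\item $\BOL^{\mathbf d}(\sigma)$ is closed under $\neg$ and $\land$.
\item If $\psi\in\BOL^{(\mathbf d,d)}(\sigma)$ and $t\geq1$, then $\exists^{\geq t}v_{\ell+1}\dots v_{\ell+d}\,\psi\in\BOL^{\mathbf d}(\sigma)$.
\end{enumerate}
Formulas are evaluated at tuples of distinct elements, and the quantifier counts the extensions of the current tuple to a tuple of $\ell+d$ distinct elements. A \textbf{block-ordered sentence} is a formula of empty shape, for some schedule.
\end{definition}

Block-ordered sentences are clearly first-order. For example, if $\sigma(R(a,b))=(\{a,b\})$, then $\neg\exists^{\geq1}v_1v_2\,(R(v_1,v_2)\land\neg R(v_2,v_1))$ says that $R$ is symmetric. Over the domains $[n]$ we will also use the extension $\BOL^+$. It has in addition the atoms $v_i<v_j$ and ``$v_i$ is even'', for $i,j\leq\ell$, and quantifiers that count extensions modulo a constant.

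Fix a schedule and a domain $[n]$. A fact $e$ lies \textbf{at} the flag $\sigma(e)$. We write $V_\nu$ for the set of facts whose flag has $\nu$ as a prefix. The \textbf{children} of $\nu$ are the flags $\nu D$ with one more block. Thus $V_\nu$ is the disjoint union of the boundedly many facts at $\nu$ and the sets $V_{\nu D}$. A \textbf{sibling set} is a union of some of the sets $V_{\nu D}$, for a single $\nu$.

A \textbf{rearrangement} at $\nu$ is given by a permutation $\nu D\mapsto\nu D'$ of the children of $\nu$ and by permutations $\pi_D\in G_{\supp(\nu)}$ with $\pi_DD=D'$. It acts as $\pi_D$ on $V_{\nu D}$ and fixes all other facts.

An \textbf{enumeration} of a flag lists its blocks one after another, each in some order. The \textbf{standard} enumeration lists each block increasingly. The \textbf{$t$-type} of an enumeration consists of its shape and the formulas of that shape, with thresholds at most $t$, that it satisfies. There are finitely many $t$-types, and each is defined by a single formula. The \textbf{$t$-state} of $\nu$ is the $t$-type of its standard enumeration. It depends only on the assignment on $V_\nu$. It also determines the $t$-types of the other enumerations, because the formulas are closed under permuting variables within blocks.

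\begin{lemma}\label{states}
\begin{enumerate}
\item The $t$-state of $\nu$ is determined by the values of the facts at $\nu$ and by the number of children in each $t$-state, counted up to $t$.
\item Rearrangements preserve the truth of block-ordered sentences with the given schedule.
\item Every sentence of $\BOL$ or $\BOL^+$ defines functions of bounded OBDD width.
\end{enumerate}
\end{lemma}
\begin{proof}
The number of extensions that satisfy a formula is a sum over the children, and each summand is determined by the state of the child. This gives (1). A rearrangement at $\nu$ induces a type-preserving bijection between the extensions of an enumeration of $\nu$. It therefore preserves the state of $\nu$, and (2) follows from (1).

For (3), order each $V_\nu$ by listing first the facts at $\nu$ and then the sets $V_{\nu D}$, both lexicographically. We call this the \textbf{$\sigma$-order}. Let $X$ be an initial segment whose last fact lies at $\nu$. The \textbf{record} of an assignment on $X$ consists of the values of the facts of $X$ at prefixes of $\nu$ and, for each prefix $\mu D$ of $\nu$, the number of earlier children of $\mu$ in each state, counted up to $t$. There are boundedly many records, and by (1) assignments with the same record are interchangeable. For $\BOL^+$, include the new atoms and quantifiers in the types, and also keep the counts modulo a common multiple of the moduli.
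\end{proof}

We can now state the two main results.

\begin{theorem}\label{mainFO}
Let $\varphi$ be a first-order sentence over $\tau$ with groundings $f_n$. The following are equivalent.
\begin{enumerate}
\item $\varphi$ is equivalent to a block-ordered sentence over all sufficiently large finite structures.
\item The functions $f_n$ have bounded OBDD width.
\item The functions $f_n$ have bounded circuit treewidth.
\item $\wid(f_n)\leq n^{o(1)}$.
\end{enumerate}
If these fail, then for some $\delta>0$ the circuit treewidth of $f_n$ is at least $\delta\log n$ for infinitely many $n$.
\end{theorem}

\begin{theorem}\label{mainAll}
For an arbitrary query with groundings $f_n$, the following are equivalent.
\begin{enumerate}
\item There are finitely many sentences of $\BOL^+$ such that, for every sufficiently large $n$, one of them defines $f_n$.
\item The functions $f_n$ have bounded OBDD width.
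\item The functions $f_n$ have bounded circuit treewidth.
\item $\wid(f_n)$ is bounded.
\end{enumerate}
\end{theorem}

In both theorems the implications $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)$ follow from Lemmas \ref{states} and \ref{measures}. The last claim of Theorem \ref{mainFO} follows from the failure of (4) and Lemma \ref{measures}. It remains to prove $(4)\Rightarrow(1)$. Before doing so we derive two consequences.

The \textbf{lineage} of a database query on a finite set of facts is the Boolean function that tells which subsets of this set satisfy the query.

\begin{corollary}[Conjecture of Jha and Suciu]\label{JSconj}
If the lineages of a union of conjunctive queries with inequalities have bounded circuit treewidth, then they have bounded OBDD width, and hence bounded circuit pathwidth.
\end{corollary}
\begin{proof}
If the query mentions constants, regard each fact in which they occur as a fact of a new symbol of smaller arity. Now $f_n$ is the lineage on $V_n$, so Theorem \ref{mainAll} applies. Every lineage arises from some $f_n$ by setting variables to $0$, and this does not increase OBDD width.
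\end{proof}

In \cite{BS} the hypothesis of the conjecture is written as bounded SDD width, which is identified there with bounded circuit treewidth. For this identification the diagrams should be taken to be complete \cite{COS}.

In \cite{Jaakkola}, ordered logic is presented as the algebra $\GRA(\neg,\cap,\exists)$. Its terms are built from relation symbols by complementation, intersection of relations of equal arity, and projection along the last coordinate. The operator $E$ selects the tuples whose last two entries are equal, $s$ swaps these entries, and $p$ shifts tuples cyclically. The operators $C$ and $\dot\cap$ select the tuples whose last entry, respectively whose suffix, belongs to a second relation. Adding $\dot\cap$ gives the fluted logic. As Table \ref{tab} shows, bounded width is lost exactly where the known complexity of satisfiability jumps.

\begin{table}[t]
\centering
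\begin{tabular}{|c|c|c|}
\hline
Added to $\neg,\cap,\exists$ & Satisfiability & Circuit treewidth of terms\\
\hline
nothing, or $E$ & \textsc{Pspace}-complete & always bounded\\
$s$ or $C$ & \textsc{NexpTime}-complete & not always $o(\log n)$\\
$\dot\cap$ & \textsc{Tower}-complete & not always $o(\log n)$\\
$p$ & undecidable & not always $o(\log n)$\\
\hline
\end{tabular}
\caption{\label{tab}Extensions of ordered logic. The middle column is from \cite{Jaakkola,PST}.}
\end{table}

\begin{corollary}\label{operators}
Every nullary term of $\GRA(E,\neg,\cap,\exists)$ is equivalent to a block-ordered sentence. If $F$ is one of $s,p,C,\dot\cap$, then $\GRA(F,\neg,\cap,\exists)$ has a nullary term whose circuit treewidth is not $o(\log n)$.
\end{corollary}
\begin{proof}
Let $\sigma$ list the entries of a fact as singletons, in order of first occurrence. We translate $\mathcal T(\bar z)$ by induction on the term $\mathcal T$, for all tuples $\bar z$ whose variables in order of first occurrence are $v_1,\dots,v_\ell$. The equality test of $E$ can be read off from $\bar z$, and $(\exists\mathcal T)(\bar z)$ becomes
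\[\textstyle\bigvee_{i\leq\ell}\mathcal T(\bar z,v_i)\ \lor\ \exists^{\geq1}v_{\ell+1}\,\mathcal T(\bar z,v_{\ell+1}).\]

With any of the other operators we can say that a binary relation $R$ contains a walk of length two, for instance by $\exists(\exists sR\cap\exists R)$ or $\exists\exists C(R,\exists R)$. Take a large structure with $R=\{(1,2),(2,3)\}$. If a schedule sends $R(a,b)$ to $(\{a\},\{b\})$ or to $(\{a,b\})$, then a rearrangement replaces the edge $(1,2)$ by $(1,4)$. For the remaining choice, a rearrangement replaces $(2,3)$ by $(4,3)$. Both destroy the walk, so Lemma \ref{states}(2) and Theorem \ref{mainFO} apply.
\end{proof}

\begin{remark}
The same argument applies to the sentence ``$R$ consists of two edges that form a directed path''. It has at most $n^3$ models on $[n]$, hence OBDD width at most $n^3+1$ and circuit treewidth $O(\log n)$. So the logarithmic bound in Theorem \ref{mainFO} is optimal. A similar rearrangement applies to ``$R$ is a perfect matching'', which has no models of odd size. So the bound cannot be required for all large $n$.
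\end{remark}

\section{Ranks and symmetries}

In this section $f$ is an invariant function on $V=V_n$, and $n$ is large in terms of $\tau$. The first lemma is a known inequality for tensors; see \cite{CHLW}.

\begin{lemma}\label{boolean}
We have $\rk(V\setminus X)=\rk(X)$, and each of $X\cap Y$, $X\cup Y$ and $X\setminus Y$ has rank at most $\rk(X)\rk(Y)$.
\end{lemma}
\begin{proof}
Complementation transposes the matrix, so it suffices to treat $X\cap Y$. Write assignments as $(a,b,c,d)$ according to the sets $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and the rest. Choose bases $(c_i,d_i)$ and $(b_j,d'_j)$ among the columns of $M_X$ and $M_Y$. Every function $f(\cdot,b,c,d)$ is a linear combination of the functions $f(\cdot,b,c_i,d_i)$. Each of these is a linear combination of the functions $f(\cdot,b_j,c_i,d'_j)$.
\end{proof}

Next we show that large rank is always witnessed by few facts. The principle is due to Draisma and Kuttler \cite[Lemmas 4.3 and 4.4]{DK}. We give an elementary proof of the form that we need.

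\begin{lemma}\label{local}
Suppose that for every $W\subseteq V$ with $|W|\leq2r$ there is a set $X'$ with $\rk(X')\leq r$ and $X'\cap W=X\cap W$. Then $\rk(X)\leq r$.
\end{lemma}
\begin{proof}
Let $F=\sum_xf(x)\prod_{x(e)=1}z_e$, a multilinear polynomial in indeterminates $z_e$. For disjoint $I,J\subseteq V$, arrange the coefficients of $F$ as a matrix whose rows and columns are the monomials in $z_I$ and in $z_J$. Let $\rk(I,J)$ be its rank over the field $\mathbb K$ of rational functions in the other indeterminates. If $I\subseteq X'\subseteq V\setminus J$, then $\rk(I,J)\leq\rk(X')$, because $F$ is a sum of $\rk(X')$ products $g(z_{X'})h(z_{V\setminus X'})$.

We claim that if $\rk(I,J)>r$, then $\rk(I',J)>r$ for some $I'\subseteq I$ with $|I'|\leq r$. View the columns as polynomials in $\mathbb K[z_I]$. Their span contains $r+1$ polynomials with distinct leading monomials in the lexicographic order. Any $r+1$ distinct monomials can be told apart using a set $I'$ of at most $r$ indeterminates. If we multiply these polynomials by nonzero elements of $\mathbb K[z_{I\setminus I'}]$, their leading monomials remain distinct. So they are linearly independent over $\mathbb K(z_{I\setminus I'})$, which proves the claim.

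If $\rk(X)>r$, apply the claim to the rows and then to the columns. We get $I\subseteq X$ and $J\subseteq V\setminus X$, each of size at most $r$, with $\rk(I,J)>r$. Then $W=I\cup J$ contradicts the hypothesis.
\end{proof}

A \textbf{symmetry} is a permutation of $V$ that preserves $f$. It need not come from a permutation of $[n]$. Symmetries preserve ranks. If $\pi X=X$, we write $\pi|X$ for the permutation that acts as $\pi$ on $X$ and fixes all other facts. We use the classical fact that, for $m\geq7$, the group $\Alt(m)$ has no nontrivial complex representation of dimension less than $m-1$ \cite[Section 2.5]{JamesKerber}.

\begin{lemma}\label{alt}
Let $G\leq\Sym([n])$ stabilize $X$. The elements $\pi\in G$ for which $\pi|X$ is a symmetry form a normal subgroup of $G$. It contains every subgroup of $G$ that is isomorphic to $\Alt(m)$ for some $m\geq\max(7,\rk(X)+2)$.
\end{lemma}
\begin{proof}
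Since $f(\pi^{-1}u,v)=f(u,\pi v)$, the group $G$ acts linearly on the column space of $M_X$. An element $\pi$ acts trivially exactly when $\pi|X$ is a symmetry. The space has dimension $\rk(X)$.
\end{proof}

We will apply these lemmas mainly to sets of the following kind.

\begin{definition}
A \textbf{cell} is a triple $(Z,S,B)$, where $B\subsetneq S\subseteq[n]$ and $|S|\leq k$, and $Z$ is a $G_S$-invariant set of facts whose supports contain $S$. We require that $Z\cap\pi Z=\varnothing$ for all $\pi\in G_B$ with $\pi S\neq S$. For $\pi\in G_B$, we call $\pi Z$ a \textbf{copy} and $\pi(S\setminus B)$ its \textbf{petal}. A \textbf{sunflower} is a union of at most $\sqrt n$ copies with pairwise disjoint petals. The \textbf{cost} of the cell is the largest rank of a sunflower.
\end{definition}

\begin{lemma}\label{sunflower}
Let $(Z,S,B)$ be a cell.
\begin{enumerate}
\item If some sunflower with at least $2r$ copies has rank at most $r$, then the cost is at most $r$.
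\item Suppose that the cost is at most $n^{1/3}$. Let $\pi_1Z,\pi_2Z,\pi_3Z$ be copies with disjoint petals. Let $\rho$ act as $\pi_{i+1}\pi_i^{-1}$ on the $i$th petal, with indices modulo three, and fix all other elements. Then $\rho|(\pi_1Z\cup\pi_2Z\cup\pi_3Z)$ is a symmetry. We call it a \textbf{rotation}.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let the given sunflower have $m$ copies. All sunflowers with $m$ copies are images of it under $G_B$, so they have rank at most $r$. Let $X$ be any sunflower and let $|W|\leq2r$. Keep the copies in $X$ that meet $W$, and add copies whose petals avoid the supports of the facts in $W$ until there are $m$. The result agrees with $X$ on $W$, so Lemma \ref{local} applies.

(2) Extend the three copies to a sunflower $X=\bigcup_{i\leq m}\pi_iZ$ with $m=\lfloor\sqrt n\rfloor$. Let $g\in\Alt(m)$ act as $\pi_{g(i)}\pi_i^{-1}$ on the $i$th petal. This group stabilizes $X$ and contains $\rho$, so $\rho|X$ is a symmetry by Lemma \ref{alt}. The sunflower $X'=\bigcup_{i>3}\pi_iZ$ is stabilized by the alternating group on the elements outside $B$ and its petals. There are at least $n/2$ such elements, and this group also contains $\rho$. Hence $\rho|X'$ is a symmetry, and so is $(\rho|X)(\rho|X')^{-1}$.
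\end{proof}

We will combine rotations using the standard fact that a set of $3$-cycles whose supports form a connected hypergraph generates the alternating group on its vertices.

\section{From decompositions to schedules}

The following theorem is the core of the article. It makes no assumption about definability.

\begin{theorem}\label{structure}
For every $\tau$ there are $c,\varepsilon>0$ such that the following holds for all large $n$. If $f$ is invariant, $\wid(f)\leq w$ and $2\leq w\leq n^{\varepsilon}$, then there is a schedule all of whose sibling sets have rank at most $w^c$.
\end{theorem}

In this section all implicit constants depend only on $\tau$. The proof involves boundedly many quantities of the forms $w^{O(1)}$ and $n^{\Omega(1)}$. We take $\varepsilon$ so small that the former are smaller than the latter.

We will merge facts into larger and larger sets. Call a partition $\mathcal P$ of $V$ \textbf{regular} if $\Sym([n])$ permutes its parts and each part $P$ has a \textbf{base}, by which we mean a set $B$ such that $P$ is $G_B$-invariant and every support of a fact in $P$ contains $B$. The base is unique, as it is the intersection of these supports. The number of parts with a given base is at most a constant $K$, because $G_B$ has boundedly many orbits on $V$. A decomposition of $\mathcal P$ is a tree as before, with the parts as its leaves. We identify a set of parts with its union.

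\begin{lemma}\label{round}
Let $\mathcal P$ be a regular partition in which some part has a nonempty base. Suppose that $\mathcal P$ has a decomposition whose cuts have rank at most $w$. Then there is a strictly coarser regular partition $\mathcal P^*$ with the following properties.
\begin{enumerate}
\item $\mathcal P^*$ has a decomposition whose cuts have rank $w^{O(1)}$.
\item Let $P\in\mathcal P^*\setminus\mathcal P$. The parts of $\mathcal P$ inside $P$ have bases that properly contain the base of $P$. For any family of sets, the union of those of these parts whose base is in the family has rank $w^{O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We only consider cells $(Z,S,B)$ in which $Z$ is a nonempty union of parts with base $S$. The \textbf{size} of such a cell is $|B|$ plus the number of these parts.

\medskip\noindent\emph{Step 1: some cell has cost $w^{O(1)}$.}
Let $M=\lceil n^{1/3}\rceil$. There are at least $n$ parts, so some cut $X$ consists of between $M$ and $2M$ parts. Let $U$ be the union of their bases. For $H\subseteq U$, let $X[H]$ consist of the parts of $X$ whose base is contained in $H$. If $\pi\in G_H$ moves $U\setminus H$ outside $U$, then $X[H]=X\cap\pi X$. Hence $\rk(X[H])\leq w^2$.

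Choose an inclusion-maximal set $B$ that is contained in the bases of at least $L=M^{3^{-|B|}}$ parts of $X$. The empty set qualifies, and $|B|\leq k$, so $L=n^{\Omega(1)}$. Let $\mathcal D$ consist of the sets $S\setminus B$, where $S\supsetneq B$ is the base of a part of $X$. Then $|\mathcal D|\geq L/K-1$. By the maximality of $B$, every element lies in fewer than $L^{1/3}$ members of $\mathcal D$.

Greedily choose $D_1,\dots,D_m\in\mathcal D$ so that no member of $\mathcal D$ meets two of them. Each choice excludes at most $k^2L^{2/3}$ sets, so we can reach $m=\Omega(L^{1/3})$. By shrinking the sets $D_i$ we can make them inclusion-minimal in $\mathcal D$. Let $Z_i$ be the union of the parts of $X$ with base $B\cup D_i$. After passing to a constant fraction of the indices, the sets $Z_i$ are copies of one cell.

Put $H=B\cup D_1\cup\dots\cup D_m$. The only members of $\mathcal D$ inside $H$ are the sets $D_i$. Therefore
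\[Z_1\cup\dots\cup Z_m=X[H]\setminus\Bigl(X[B]\cup\bigcup_{b\in B}X[H\setminus\{b\}]\Bigr).\]
By Lemma \ref{boolean} this sunflower has rank $w^{O(1)}$, and Lemma \ref{sunflower}(1) gives the same bound for the cost.

\medskip
Let $r=w^{O(1)}$ be a bound for this cost with $r\geq w$. As long as there is a smaller cell of cost at most $r^2$, pass to it and replace $r$ by $r^2$. This happens at most $K+k$ times. We end with $r=w^{O(1)}$ and a cell $(Z,S,B)$ such that
\begin{equation}\label{minimal}
\text{$(Z,S,B)$ has cost at most $r$, and no smaller cell has cost at most $r^2$.}
\end{equation}

\noindent\emph{Step 2: if $\theta\in\Sym([n])$ and $\theta Z$ meets $Z$, then $\theta Z=Z$ and $\theta B=B$.}
Put $Z'=\theta Z$ and $B'=\theta B$. The sets $Z$ and $Z'$ share a part, so $\theta S=S$. Take a sunflower $X=\bigcup_{i\leq m}\pi_iZ$ with $m=\lfloor\sqrt n\rfloor$. Each cell $(\pi_iZ',\pi_iS,\pi_iB')$ has cost at most $r$. Let $\gamma_i$ be a rotation of $\pi_iZ'$ and two further copies of this cell. We choose the $2m$ new petals disjoint from each other and from all the sets $\pi_jS$. Different rotations $\gamma_i$ then move parts with different bases, so their product $\gamma$ satisfies
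\[\gamma X\setminus X=\bigcup_{i\leq m}\gamma_i\pi_i(Z\cap Z').\]
The $i$th set on the right is the image of $Z\cap Z'$ under an element of $G_{B\cap B'}$. The base of its parts is $\pi_iB'$ together with a new petal. Since $\pi_iS\cap\pi_jS=B$ for $i\neq j$, any two of these bases intersect in $B\cap B'$. Thus $\gamma X\setminus X$ is a sunflower of the cell $(Z\cap Z',S,B\cap B')$, and its rank is at most $r^2$. By Lemma \ref{sunflower}(1) and \eqref{minimal}, this cell is not smaller than $(Z,S,B)$. Hence $Z'=Z$ and $B'=B$.

\medskip
In particular, distinct copies of $Z$ are disjoint. Let $P$ be the union of all copies. If $\theta P$ meets $P$, then Step 2 gives $\pi,\pi'\in G_B$ such that $\pi'\theta\pi$ stabilizes $Z$ and $B$. This permutation normalizes $G_B$, so it stabilizes $P$, and therefore $\theta P=P$. Thus the sets $\theta P$, which we call the new parts, together with the old parts outside them, form a regular partition $\mathcal P^*$. The base of $P$ is $B$. By invariance, what we prove below for $P$ holds for every new part.

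\medskip\noindent\emph{Step 3: every union of copies has rank at most $r$.}
Let $\Gamma$ be the group generated by the rotations of $(Z,S,B)$. It consists of symmetries, maps old parts to old parts, and fixes all facts outside $P$. For any two copies there are two more whose petals are disjoint from theirs and from each other. So $\Gamma$ induces the alternating group on the set of copies. There are at least $n-k$ copies, and hence $\Gamma$ can map any list of at most $n/2$ distinct copies to any other such list of the same length. A union of at most $2r$ copies is thus an image of a sunflower and has rank at most $r$. Lemma \ref{local} extends this to all unions, which proves (2).

\medskip\noindent\emph{Step 4: a cut $X$ of the old decomposition splits fewer than $\sqrt n$ copies.}
Otherwise there is $\gamma\in\Gamma$ such that $\gamma X$ splits each copy $\pi_iZ$ in a sunflower with $\lfloor\sqrt n\rfloor$ copies. For at least a fraction $2^{-K}$ of the indices, the set $Z\cap\pi_i^{-1}\gamma X$ is the same nonempty union of parts $Z''\subsetneq Z$. Intersect $\gamma X$ with the union of the corresponding copies. We obtain a sunflower of $(Z'',S,B)$ with $\Omega(\sqrt n)$ copies and rank at most $wr\leq r^2$. By Lemma \ref{sunflower}(1) this contradicts \eqref{minimal}.

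\medskip\noindent\emph{Step 5: the new decomposition.}
For each new part, mark one old part in each of its copies, and choose an edge of the old tree that has at least a third of these marked leaves on either side. Subdivide the edge and attach the new part there as a leaf. When this has been done for all new parts, prune the old leaves that lie inside new parts.

Let $X^*$ be a cut of the resulting tree. If it is a new part or the complement of one, its rank is at most $r$. Otherwise it arises from an old cut $X$ by moving each new part entirely to one side, and this side contains at least a third of its marked leaves. By Step 4, this side contains at least $(n-k)/3-\sqrt n\geq2w$ whole copies from the part. Now let $|W|\leq2w$. In each new part, use its group $\Gamma$ to move such whole copies onto the copies that meet $W$. The resulting image of $X$ has rank at most $w$ and agrees with $X^*$ on $W$. By Lemma \ref{local} we get $\rk(X^*)\leq w$, which proves (1).
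\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
Start from the partition into single facts, and apply Lemma \ref{round} until all bases are empty. Each round shrinks the base of the part of every fact in some orbit of $\Sym([n])$. The number of rounds is therefore bounded, and all rank bounds remain $w^{O(1)}$.

The successive distinct parts that contain a fact $e$ have bases
\[\supp(e)=S_j\supsetneq\dots\supsetneq S_1\supsetneq S_0=\varnothing.\]
Put $\sigma(e)=(S_1\setminus S_0,\dots,S_j\setminus S_{j-1})$. This commutes with $\Sym([n])$ and so defines a schedule. In the same way, each part receives a flag from its own base and the bases of the later parts that contain it.

A fact lies in $V_{\nu D}$ if and only if, in some round, its part has base $\supp(\nu)\cup D$ and is merged into a new part with flag $\nu$. Each round creates at most $K$ parts with flag $\nu$. Hence a sibling set is a union of boundedly many sets of the kind described in Lemma \ref{round}(2), and Lemma \ref{boolean} finishes the proof.
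\end{proof}

\section{Arbitrary queries}

An initial segment of the $\sigma$-order is a union of boundedly many sibling sets and single facts. So Theorem \ref{structure} already shows that groundings of bounded width have bounded OBDD width, which is all that Corollary \ref{JSconj} needs. We now extract the defining sentences.

\begin{proof}[Proof of Theorem \ref{mainAll}, $(4)\Rightarrow(1)$]
Let $n$ be large, and take a schedule whose sibling sets have rank at most a constant $r$. For a flag $\mu$, let $\iota_\mu$ be the permutation of $[n]$ that sends the standard enumeration of $\mu$ to $(1,2,\dots)$ and is increasing on the remaining elements. The \textbf{class} of an assignment on $V_\mu$ is the interchangeability class of its image under $\iota_\mu$. There are at most $j=2^r$ classes for each shape.

The \textbf{sort} of a child $\nu D$ consists of $|D|$ and the sign of $\iota_{\nu D}\iota_\nu^{-1}$. This sign is given by the parity of the number of pairs $a<b$ with $a\notin\supp(\nu D)$ and $b\in D$. It is therefore determined by the order and the parities of the elements of the flag. The map $\iota_\nu$ preserves the classes and sorts of children, so any rule that computes the class of $\nu$ from them works for all flags of the same shape.

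Apply Lemma \ref{sunflower}(2) to the cell $(V_{\nu D},\supp(\nu D),\supp(\nu))$, with three disjoint blocks of one sort and the increasing bijections between them. Suppose that $\rho D=D'$. Since $\rho$ is even, $\iota_{\nu D'}\rho\iota_{\nu D}^{-1}$ is an even permutation that fixes the support of $\iota_{\nu D}(\nu D)$ pointwise. By Lemma \ref{alt} it does not change classes. Thus the rotation permutes the classes of the three children cyclically, and being a symmetry it preserves the class of $\nu$.

Blocks of a given sort can be found outside any bounded set. So these $3$-cycles generate all even permutations of the children of that sort. Two of these children have the same class, so odd permutations also preserve the class of $\nu$. Hence this class depends only on the facts at $\nu$ and on the number of children of each sort and class.

Fix $j$ children of one sort and two classes $\alpha,\beta$. For $0\leq i\leq j$, give class $\alpha$ to $i$ of these children and class $\beta$ to the others. These are $j+1$ assignments on a sibling set, so two of them are interchangeable. Hence there is a number $1\leq h\leq j$ such that, whenever both classes occur at least $j$ times in this sort, we may move $h$ children from either class to the other. The total number of children of each sort is fixed. It follows that the counts matter only up to the threshold $j$ and modulo $j!$.

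By downward induction on the number of elements in a flag, each class is now defined by a formula of $\BOL^+$ of bounded size. Children are counted by counting increasing tuples. At the empty flag we obtain a sentence of bounded size that defines $f_n$, and there are finitely many such sentences.
\end{proof}

\section{First-order sentences over a fixed domain}

Let $\varphi$ be a first-order sentence of quantifier rank $q$ with $\wid(f_n)\leq n^{o(1)}$. By Theorem \ref{structure}, for every large $n$ there is a schedule whose sibling sets have rank at most $r=n^{o(1)}$. In this section we fix a large $n$ and such a schedule, and write $f=f_n$. Constants may depend on $\varphi$ but not on $n$. Our goal is to define $f$ by a block-ordered sentence with bounded thresholds.

We use three known results. The groundings of a first-order sentence have circuits of constant depth and polynomial size \cite{Libkin}. Two finite linear orders with at least $2^q$ elements satisfy the same sentences of quantifier rank $q$ \cite{Libkin}. Finally, a function computed by a circuit of depth $d$ and size $N$ has average sensitivity $O((\log N)^{d-1})$ \cite{Boppana}. Here the average sensitivity is the expected number of bits of a uniformly random input whose flipping changes the value.

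\begin{lemma}\label{rearr}
Every rearrangement is a symmetry of $f$.
\end{lemma}
\begin{proof}
We first prove a general claim. Let $\pi$ permute a set $H_1$ of at most $2k$ elements. Let $H_1,\dots,H_m$, where $m=\lfloor\sqrt n\rfloor$, be disjoint sets identified with $H_1$ by fixed bijections. Let $G$ be generated by $\pi$ and by $\Sym(m)$ permuting these sets. \emph{If $G$ stabilizes a set $X$ of rank at most $r$, then $\pi|X$ is a symmetry.}

Let $\pi_i$ be the copy of $\pi$ on $H_i$. The normal subgroup in Lemma \ref{alt} contains $\Alt(m)$. Hence it contains $g\pi g^{-1}\pi^{-1}=\pi_i\pi^{-1}$, where $g\in\Alt(m)$ and $g(1)=i$. Fix a structure $x$. For $J\subseteq[m]$ we then have
\[h(J):=f\Bigl(\bigl(\textstyle\prod_{i\in J}\pi_i\,\big|\,X\bigr)x\Bigr)=f\bigl((\pi|X)^{|J|}x\bigr).\]
In the first expression, each argument of $f$ depends on at most $k$ bits of $J$. So $h$ has a circuit of constant depth and size $n^{O(1)}$. By the second expression, $h$ depends only on $|J|$ modulo the order of $\pi$, which is bounded. If $h$ were not constant, it would differ at two consecutive residues. A constant fraction of all sets $J$ have the first residue and miss at least $m/3$ indices. So $h$ would have average sensitivity $\Omega(m)$, which is impossible for large $n$. Thus $h(\{1\})=h(\varnothing)$, and the claim follows.

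The rearrangements at $\nu$ are generated by maps of two kinds. The first kind is $\pi|V_{\nu D}$, where $\pi$ transposes two elements outside $\supp(\nu D)$. Here the claim applies directly. The second kind is $\pi|X_1$, where $X_1=V_{\nu D}\cup V_{\nu D'}$ and $\pi$ is a permutation of $H_1=D\cup D'$ with $\pi D=D'$ and $\pi D'=D$. We allow $D=D'$. Choose $H_2,\dots,H_m$ outside $\supp(\nu)$, let $X_i$ be the corresponding copy of $X_1$, and put $X=\bigcup_iX_i$. This is a sibling set, so $\pi|X$ is a symmetry by the claim. The claim also applies to the sibling set $X\setminus X_1$, if we use $H_1$ together with $m-1$ fresh sets. Hence $\pi|(X\setminus X_1)$ is a symmetry, and so is $\pi|X_1$.
\end{proof}

The \textbf{profile} of a flag $\nu$ under an assignment is defined recursively. It consists of the shape of $\nu$, the values of the facts at $\nu$, named by means of the standard enumeration, and the multiset of the profiles of the children. The profile determines the $t$-state for every $t$. If $\mu$ and $\mu'$ have the same shape, then the permutation $\iota_{\mu'}^{-1}\iota_\mu$ from the previous section carries an assignment on $V_\mu$ to an assignment on $V_{\mu'}$ with the same profile.

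\begin{lemma}\label{profile}
Assignments on $V_\nu$ with the same profile are interchangeable.
\end{lemma}
\begin{proof}
Match each child $\nu D$ under the first assignment with a child $\nu D'$ that has the same profile under the second. By Lemma \ref{rearr} we may apply to the first assignment the rearrangement given by the maps $\iota_{\nu D'}^{-1}\iota_{\nu D}$. Every child then has the same profile under both assignments, and we conclude by downward induction.
\end{proof}

We still have to show that large multiplicities do not matter. An Ehrenfeucht--Fra\"iss\'e argument needs many indistinguishable elements, and an arbitrary structure need not have any. The next lemma will let us restrict attention to structures with few different profiles.

\begin{lemma}\label{library}
For every constant $t$ there is a set of $n^{o(1)}$ profiles, called the \textbf{library}, with the following properties.
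\begin{enumerate}
\item The profiles of the children in a library profile belong to the library.
\item For every flag $\mu$, the rows of the assignments with library profiles span the row space of $M_{V_\mu}$.
\item Every $t$-state that occurs in some structure on $[n]$ is the state of a library profile.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat the shapes in order of decreasing sum. By invariance it suffices to consider one flag $\mu$ of each shape. Consider the assignments on $V_\mu$ under which all children have library profiles. Their rows span the row space, as we see by applying (2) to one child after another. By (3) for the children and Lemma \ref{states}(1), they also realize all possible states. Among them, select a basis, which has at most $r$ elements, and one assignment for each state. Add their profiles to the library.
\end{proof}

\begin{theorem}\label{threshold}
There is a constant $t$ such that, for every flag $\nu$, assignments on $V_\nu$ with the same $t$-state are interchangeable. In particular, $f$ is defined by a block-ordered sentence with thresholds at most $t$.
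\end{theorem}
\begin{proof}
We use downward induction on $|\supp(\nu)|$, and let $t$ grow in each of the boundedly many steps. If $\nu$ has $k$ elements, its state determines the assignment. So suppose that $t$ works for all flags with more elements than $\nu$, and take a library for $t$.

The \textbf{colour} of a child $\nu D$ is the set of $t$-types of those of its enumerations that extend the standard enumeration of $\nu$. Distinct colours are disjoint. For each colour, fix a library profile of that colour. Given any assignment on $V_{\nu D}$, a permutation of $D$ turns its state into the state of the profile fixed for its colour. By Lemma \ref{rearr} and the induction hypothesis, we may therefore assume that every child has the profile fixed for its colour. By Lemma \ref{profile}, an assignment on $V_\nu$ is then determined up to interchangeability by the facts at $\nu$ and the number of children of each colour. Put $T=2^q$.

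\medskip\noindent\emph{Claim.} Let $\alpha\neq\beta$ be colours of children whose last blocks have the same size $d$. Suppose that $\alpha$ occurs more than $T$ times in $u$, and $\beta$ at least $T$ times. If $u'$ arises from $u$ by recolouring one child from $\alpha$ to $\beta$, then $u$ and $u'$ are interchangeable.

\medskip
We must show that $f(u,v)-f(u',v)=0$ for every assignment $v$ on $V\setminus V_\nu$. This set consists of the facts at proper prefixes of $\nu$ and of the sets $V_\mu$, where $\mu$ is a child of a proper prefix of $\nu$ but is not itself a prefix of $\nu$. By Lemma \ref{library}(2) and linearity, we may assume that $v$ gives each of these flags $\mu$ a library profile.

Choose an interval $Y\subseteq[n]$ of $2T+1$ elements and a set $D_0$ of $d-1$ further elements, both outside $\supp(\nu)$. Let $Y_1$ and $Y_0$ consist of the first $T+1$ and the first $T$ elements of $Y$. We build structures $x$ and $x'$ that have the same profiles at the empty flag as $(u,v)$ and $(u',v)$, respectively. The facts at prefixes of $\nu$ keep their values. All other flags receive library profiles from the top down, and the values of the facts at them are read off from these profiles. At each flag $\mu$, and for each block size $j$, we thus have a multiset of library profiles to distribute among the children $\mu D$ with $|D|=j$ that are not prefixes of $\nu$. We do this in three stages.
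\begin{enumerate}
\item[(a)] If $\mu=\nu$ and $j=d$, we first treat the blocks $D_0\cup\{y\}$ with $y\in Y$. In $x$, such a block receives the profile of $\alpha$ if $y\in Y_1$, and that of $\beta$ otherwise. In $x'$ we use $Y_0$ in place of $Y_1$. What remains of the multiset is the same for both structures.
\item[(b)] The most frequent remaining profile, with ties broken in a fixed way, occurs at least $n^{j-o(1)}$ times. Only $O(n^{j-1})$ blocks meet $Y$. We give this profile to all untreated blocks that meet $Y$.
\item[(c)] We distribute the rest among the blocks that avoid $Y$, by a fixed rule that depends only on the remaining multiset and on the set of these blocks.
\end{enumerate}

Let $g$ be an increasing partial map from $Y$ to $Y$ such that $y\in Y_1$ if and only if $g(y)\in Y_0$. Extend it by the identity outside $Y$. Since $Y$ is an interval, $g$ remains increasing. Let $\mu$ be a flag in the domain of $g$ that is not a prefix of $\nu$. By induction on its length, the profile of $\mu$ in $x$ equals that of $g\mu$ in $x'$. Indeed, after stage (a) their parents have the same multiset to distribute, the same blocks that avoid $Y$, and equally many blocks that meet $Y$. So $\mu$ and $g\mu$ are treated in the same stage with the same result. It follows that $g$ is a partial isomorphism from $x$ to $x'$.

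Duplicator now wins the $q$-round game on $x$ and $x'$. She copies moves outside $Y$, and inside $Y$ she uses winning strategies for the pairs of linear orders $(Y_1,Y_0)$ and $(Y\setminus Y_1,Y\setminus Y_0)$. Hence $f(x)=f(x')$, and Lemma \ref{profile} gives $f(u,v)=f(u',v)$. This proves the claim.

\medskip
Let $t'=\max(t,k!\,T)$. The number of extensions whose $t$-type lies in a colour $\alpha$ is $d!$ times the number of children of colour $\alpha$. So two assignments with the same $t'$-state agree on the facts at $\nu$ and on the colour counts up to $T$. If their counts differ, then for some block size the first has too many children of some colour $\alpha$ and too few of some colour $\beta$. The claim applies to $\alpha$ and $\beta$ and reduces the difference. Repeating this shows that the assignments are interchangeable.
\end{proof}

\section{One sentence for all large domains}

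Theorem \ref{threshold} gives finitely many block-ordered sentences such that, for each large $n$, one of them agrees with $\varphi$ on all structures of size $n$. Different sizes may use different schedules. We will show that any one of these sentences that works for infinitely many sizes works for all large sizes.

A \textbf{definition} is a list $\theta$ of first-order formulas $\theta_R(\bar z;\bar p)$ over $\{<\}$, one for each $R\in\tau$. For every $n$ and every value of the parameters $\bar p$, it defines a structure on $[n]$. An \textbf{extended sentence} $\chi(\bar p)$ is built like a block-ordered sentence, except that arbitrary first-order formulas over $\{<\}$, in the current variables and $\bar p$, may be used as further atoms.

\begin{lemma}\label{choice}
For every extended sentence $\chi(\bar p)$ there is a definition $\theta$ such that, for all $n$ and $\bar p$, if $\chi(\bar p)$ has a model on $[n]$, then $\theta$ defines such a model.
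\end{lemma}
\begin{proof}
Let $t\geq1$ bound the thresholds of $\chi$. Define states as before, but include the finitely many new atoms of $\chi$, closed under permutations of variables within blocks. Lemma \ref{states}(1) still holds if we add the values of the new atoms at $\nu$ to the data.

Call a state \textbf{feasible} at $\nu$ if some assignment on $V_\nu$ produces it. The sets $V_{\nu D}$ can be assigned independently. So a state is feasible exactly when it has a certificate of the following kind. A certificate gives values to the facts at $\nu$ and lists some distinct children, each with a feasible state, using each state at most $t$ times. Every unlisted child must have a feasible state that is listed $t$ times. Finally, these data must yield the desired state by Lemma \ref{states}(1). Certificates have bounded length, so by downward induction feasibility is first-order definable in $([n],<,\bar p)$.

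Now assign states from the top down. The empty flag receives the first feasible state that satisfies $\chi$. At each flag we take the lexicographically first certificate for its state. This fixes the facts at the flag and the states of the listed children. Each unlisted child receives its first feasible state that is listed $t$ times. There are at most $k+1$ levels, so the resulting model is first-order definable.
\end{proof}

The next proof adapts the idea behind the equivalence test of Fortune, Hopcroft and Schmidt \cite{FHS} for decision diagrams with different variable orders.

\begin{lemma}\label{unify}
Let $\psi$ and $\psi'$ be block-ordered sentences, possibly with different schedules. Suppose that each of them agrees with a first-order sentence $\varphi$ on all structures of size $n$, for infinitely many $n$. Then $\psi$ and $\psi'$ agree on all sufficiently large finite structures.
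\end{lemma}
\begin{proof}
For a fixed definition $\theta$, a first-order sentence over $\{<\}$ says that $\varphi$ and $\psi$ agree on all structures defined by $\theta$. This sentence holds in $([n],<)$ for infinitely many $n$, and therefore for all large $n$. The same is true for $\psi'$. Hence:
\begin{quote}
$(*)$ For every definition $\theta$ and all large $n$, the sentences $\psi$ and $\psi'$ agree on all structures on $[n]$ defined by $\theta$.
\end{quote}
The argument below uses a finite list of definitions that does not depend on $n$. We take $n$ so large that $(*)$ holds for all of them.

Let $\sigma$ be the schedule of $\psi$. Let $e_1,\dots,e_N$ be the facts in the $\sigma$-order, and put $X_i=\{e_1,\dots,e_i\}$. The set $X_i$ is definable from the entries of $e_i$. Recall the records from the proof of Lemma \ref{states}. Once we fix the relation symbol of $e_i$ and the order type of its entries, having a given record on $X_i$ is expressed by an extended sentence with these entries as parameters. By Lemma \ref{choice}, every record that occurs is the record of a definable assignment.

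Let $x$ be any structure on $[n]$. For $i\geq1$, let $u_i$ be a definable assignment on $X_i$ with the same record as $x$, and let $x_i$ be $x$ overwritten by $u_i$. Put $x_0=x$. The structures $x_{i-1}$ and $x_i$ agree outside $X_i$. Their restrictions $a$ and $b$ to $X_i$ are both definable. With respect to $\psi$, both are interchangeable with the restriction of $x$, and hence with each other.

Suppose that $\psi'$ distinguishes $x_{i-1}$ from $x_i$. Consider the following condition on a structure $y$: the sentence $\psi'$ distinguishes $y$ overwritten by $a$ from $y$ overwritten by $b$. This is an extended sentence with the schedule of $\psi'$, since overwriting only replaces each atom by a Boolean combination of that atom and formulas over $\{<\}$. The condition holds for $y=x$, so by Lemma \ref{choice} it holds for a definable $y$. We obtain two definable structures that are distinguished by $\psi'$ but not by $\psi$. This contradicts $(*)$.

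Thus $\psi'$ has the same value in $x$ and $x_N$. So does $\psi$, because $x$ and $x_N$ have the same record. Since $x_N$ is definable, $\psi$ and $\psi'$ agree on it by $(*)$. Hence they agree on $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainFO}, $(4)\Rightarrow(1)$]
Up to equivalence, there are finitely many block-ordered sentences over $\tau$ with thresholds at most $t$. By Theorem \ref{threshold}, for every large $n$ one of them defines $f_n$. Discard those that define $f_n$ for only finitely many $n$. By Lemma \ref{unify} the remaining ones agree on all large finite structures, so each of them is equivalent to $\varphi$ there.
\end{proof}

\section{Conclusion}

Ordered logic was introduced as a decidable fragment. We have seen that, once blocks, schedules and counting are added, it also has a description that is independent of syntax. Over sufficiently large finite structures it expresses exactly the first-order properties whose groundings have bounded circuit treewidth, and every other first-order property needs logarithmic treewidth infinitely often.

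The most natural next question concerns polynomial width. Our proofs stop at width $n^\varepsilon$, and from rank $n-1$ onwards the symmetry argument of Lemma \ref{alt} fails altogether. We do not know whether every first-order sentence has either polynomial width or width $2^{n^{\Omega(1)}}$ infinitely often. It would also be interesting to know whether bounded width is a decidable property of fluted sentences, and whether the order in Theorem \ref{mainAll} can be replaced by natural relation operators in the sense of \cite{JK}.

\begin{thebibliography}{99}\small

\bibitem{ACMS} A.~Amarilli, F.~Capelli, M.~Monet and P.~Senellart. Connecting knowledge compilation classes and width parameters. \emph{Theory of Computing Systems} 64, 2020.

\bibitem{AD} M.~Anderson and A.~Dawar. On symmetric circuits and fixed-point logics. \emph{Theory of Computing Systems} 60, 2017.

\bibitem{BL} P.~Beame and V.~Liew. New limits for knowledge compilation and applications to exact model counting. In \emph{UAI}, 2015. arXiv:1506.02639.

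\bibitem{Boppana} R.~B.~Boppana. The average sensitivity of bounded-depth circuits. \emph{Information Processing Letters} 63, 1997.

\bibitem{BS} S.~Bova and S.~Szeider. Circuit treewidth, sentential decision, and query compilation. In \emph{PODS}, 2017. arXiv:1701.04626.

\bibitem{CHLW} J.~Cadney, M.~Huber, N.~Linden and A.~Winter. Inequalities for the ranks of multipartite quantum states. \emph{Linear Algebra and its Applications} 452, 2014.

\bibitem{COS} A.~de Colnet, S.~Ordyniak and S.~Szeider. OBDDs, SDDs, and circuits of bounded width: completeness matters. \emph{Artificial Intelligence}, accepted 2025.

\bibitem{DK} J.~Draisma and J.~Kuttler. Bounded-rank tensors are defined in bounded degree. \emph{Duke Mathematical Journal} 163, 2014. Numbering as in arXiv:1103.5336.

\bibitem{FO} R.~Fink and D.~Olteanu. Dichotomies for queries with negation in probabilistic databases. \emph{ACM Transactions on Database Systems} 41, 2016.

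\bibitem{FHS} S.~Fortune, J.~Hopcroft and E.~M.~Schmidt. The complexity of equivalence and containment for free single variable program schemes. In \emph{ICALP}, 1978.

\bibitem{Herzig} A.~Herzig. A new decidable fragment of first order logic. In \emph{Abstracts of the Third Logical Biennial Summer School and Conference in Honour of S.~C.~Kleene}, Varna, 1990.

\bibitem{Jaakkola} R.~Jaakkola. Ordered fragments of first-order logic. arXiv:2103.08046, 2021.

\bibitem{JK} R.~Jaakkola and A.~Kuusisto. Algebraic classifications for fragments of first-order logic and beyond. arXiv:2005.01184, 2020.

\bibitem{JamesKerber} G.~James and A.~Kerber. \emph{The Representation Theory of the Symmetric Group}. Addison-Wesley, 1981.

\bibitem{JS12} A.~Jha and D.~Suciu. On the tractability of query compilation and bounded treewidth. In \emph{ICDT}, 2012.

\bibitem{JS13} A.~Jha and D.~Suciu. Knowledge compilation meets database theory: compiling queries to decision diagrams. \emph{Theory of Computing Systems} 52, 2013.

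\bibitem{Libkin} L.~Libkin. \emph{Elements of Finite Model Theory}. Springer, 2004.

\bibitem{Meng} Q.~Meng, J.~Pu, H.~Niu, Y.~Wang, Y.~Wang and O.~Ku\v{z}elka. On knowledge compilation for two-variable first-order logic. arXiv:2605.11796, 2026.

\bibitem{PST} I.~Pratt-Hartmann, W.~Szwast and L.~Tendera. The fluted fragment revisited. \emph{Journal of Symbolic Logic} 84, 2019.

\end{thebibliography}

\end{document}
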